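\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,graphicx}
\newcommand{\simm}{\mathrm{Sim}}
\newcommand{\head}[1]{\vspace{1mm}\noindent\textbf{#1}}
\begin{document}

\title{Diversifying Seeds Is Hard from Dimension Four, Assuming Randomized Almost-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seed-diversified influence maximization (SDIM) asks for seeds that are both influential and pairwise dissimilar. Zhang (2019) measures similarity by inner products of node vectors (LINE or BigCLAM) and states a $(1/e-\epsilon)$ guarantee for three utilities. We show that this guarantee is false, and we determine, under a hardness hypothesis for 3SAT, the dimensions in which some constant guarantee is possible. The vectors are arbitrary inputs of unrestricted length. On the negative side, the proposed algorithm has worst-case ratio zero already in dimension two. In every fixed dimension of at least four, the randomized Almost-Exponential Time Hypothesis rules out polynomial-time ratio $(\log|V|)^{-(1/5-\epsilon)}$ for Perfect Substitutes and Perfect Complements, and a fixed power of it for Cobb-Douglas. The first bound also holds, under the same hypothesis, for Densest $k$-Subgraph on point--rectangle incidence graphs. On the positive side, in dimension at most three we give a constant-factor approximation for all three utilities.
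\end{abstract}

\section{Introduction}
An advertiser who pays $k$ users to promote a product wants them to reach many people, and may also want them to differ from one another. Influence Maximization (IM) \cite{kkt} models the first wish. Zhang \cite{zhang} adds the second in \textit{Seed-Diversified IM} (SDIM), which combines spread and average pairwise dissimilarity through one of three economic utilities.

The main result on SDIM in \cite{zhang} states that \textsc{Random-Greedy} \cite{bfns} has ratio $1/e-\epsilon$ even when dissimilarity is not a metric. This generality matters because both similarities proposed there, taken from LINE \cite{line} and BigCLAM \cite{bigclam}, are functions of an inner product of $D$-dimensional node vectors. We ask what ratio is possible for these two similarities. The answer depends on $D$.

\head{Four or More Dimensions.} We first locate a gap in the argument of \cite{zhang} and give a two-dimensional example on which \textsc{Random-Greedy} is arbitrarily bad. Our main result is that for $D\geq4$ no other algorithm can restore the guarantee. Unless 3SAT with $m$ clauses has a randomized $O(2^{m^{1-\gamma}})$-time algorithm for some $\gamma>0$, every polynomial-time algorithm loses a factor $(\log|V|)^{\Omega(1)}$. The difficulty is that most graphs have no inner product representation in bounded dimension, so hard instances of Densest $k$-Subgraph (D$k$S) cannot be used directly. We represent the small cliques of a hard graph instead. They form a subset of a grid whose axis-parallel lines can be drawn as rectangles in the plane, and a rectangle needs only four coordinates.

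\head{At Most Three Dimensions.} Four is the smallest dimension for which such a bound can hold. For $D\leq3$ and $k\geq3$ we find one seed set whose spread and diversity are both within a constant factor of their separate maxima.

The vectors are part of the input, and we do not require them to be learned from the network. Our lower bound uses long vectors. This is unavoidable, since bounded inner products give every seed set constant diversity.

\section{Related Work}
\head{Seed Diversification.} For metric dissimilarities, the sum of a monotone submodular function and diversity has a $1/2$-approximation \cite{borodin}, and a $(1-1/e-\epsilon)$-approximation in quasi-polynomial time \cite{abboud}. An arbitrary table of dissimilarities can encode D$k$S, a reduction used for example by Ghadiri et al.\ \cite{ghadiri}. That known reduction already conflicts with the claim of \cite{zhang} for arbitrary tables. It gives no bound in fixed dimension.

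\head{Densest $k$-Subgraph.} Manurangsi \cite{man} proves almost-polynomial hardness on general graphs under Almost-ETH. We start from his graph and his count of its bicliques. Sampling its vertices is an idea of Chalermsook et al.\ \cite{chal}. The property we need, that all small subgraphs are sparse, resembles one that Manurangsi et al.\ \cite{mrs} derive from a planted clique hypothesis. Among geometric classes, disk graphs admit a constant ratio \cite{cfl}. Hardness for boxes in $\mathbb{R}^3$ is commonly proved by subdividing edges \cite{cc,bcm}, but subdivided graphs are too sparse to give a growing gap for D$k$S. We know of no earlier superconstant hardness for D$k$S on boxes or inner product graphs of fixed dimension.

\head{Incidence Geometry.} Chan and Har-Peled \cite{chp} show that point--halfspace incidence graphs in $\mathbb{R}^3$ with no large biclique have linearly many edges, and that this fails for points and rectangles. Our threshold is a computational counterpart of that contrast. Our covering lemma adapts their use of shallow cuttings \cite{mat}. The digit-reversal rectangles in our reduction go back to Chazelle \cite{chaz}. The two ways of turning incidences into inner products are also known \cite{pt,erickson}.

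\section{Problem Formulation}
\head{Spread and Diversity.} Let $G=(V,E)$ be a network under the Independent Cascade (IC) or Linear Threshold (LT) model. The expected spread $\sigma(S)$ is monotone and submodular \cite{kkt}. Each node $u$ has a vector $F_u\in\mathbb{Q}^D$, written in binary. The two similarities of \cite{zhang} are
\begin{align*}
\simm_L(u,v)&=1/(1+\exp(-F_u^TF_v)),\\
\simm_C(u,v)&=1-\exp(-F_u^TF_v).
\end{align*}
For $\simm_C$ the entries are non-negative affiliation strengths and $D$ is the number of communities. As in BigCLAM \cite{bigclam}, strengths may exceed one. (They are described as probabilities in \cite{zhang}. Under that restriction our counterexample survives in higher dimension, but our lower bound for $\simm_C$ does not apply.)

Write $w=1-\simm$, and for $|S|=k\geq2$ let
\[
W(S)=\sum_{\{u,v\}\subseteq S}w(u,v),\qquad d(S)=W(S)\Big/\binom k2 .
\]
We use $W(S)$ for sets of other sizes too. For both similarities, $w$ is a strictly decreasing function of $z=F_u^TF_v$, and
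\begin{equation}\label{eq:w}
\tfrac12e^{-\max\{z,0\}}\leq w(u,v)\leq e^{-\max\{z,0\}}.
\end{equation}

\head{Utilities.} For $\beta>0$ and fixed $a,b>0$ with $a+b=1$, Perfect Substitutes, Perfect Complements and Cobb-Douglas are
\begin{gather*}
g_{PS}=\sigma+\beta d,\qquad g_{PC}=\min\{\sigma,\beta d\},\\
g_{CD}=\sigma^a(\beta d)^b .
\end{gather*}

\head{Definition 1 (SDIM \cite{zhang}).} \textit{Given $G$, the vectors, $\beta$, $k$ and one of these utilities $g$, maximize $g(S)$ subject to $|S|=k$.}

\vspace{1mm}
An algorithm has ratio $\alpha\leq1$ if its expected utility is always at least $\alpha$ times the optimum. Logarithms are to base two.

\head{Hypothesis 1 (Randomized Almost-ETH).} \textit{For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $O(2^{m^{1-\gamma}})$.}

\vspace{1mm}
This is the randomized form of the hypothesis in \cite[Hypothesis 3 and Lemma 4]{man}, where it replaces the Exponential Time Hypothesis (ETH) after the reported refutation of the latter. We do not assume ETH.

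\section{Lower Bounds}
Table \ref{tab} lists the results of this section and the next. All proofs are in the Appendix.

\begin{table}[t]
\centering
\caption{Ratios for SDIM. The last column assumes Hypothesis 1.}
\label{tab}
\scalebox{0.8}{
\begin{tabular}{c|c|c|c}
\hline
Utility & \textsc{Random-Greedy} & Achievable & Not achievable\\
 & $D\geq2$ & $D\leq3$ & $D\geq4$\\ \hline
Substitutes & $0$ & $\Omega(1)$ & $(\log|V|)^{-(1/5-\epsilon)}$\\
Complements & $0$ & $\Omega(1)$ & $(\log|V|)^{-(1/5-\epsilon)}$\\
Cobb-Douglas & $0$ & $\Omega(1)$ & $(\log|V|)^{-b(1/5-\epsilon)}$\\ \hline
\end{tabular}}
\end{table}

\subsection{Random-Greedy in Dimension Two}
The method of \cite{zhang} replaces $d$ in the utility by
\[
\tilde d(S)=1-\binom k2^{-1}\sum_{\{u,v\}\subseteq S}\simm(u,v).
\]
It then runs $k$ rounds, each adding a random node among the $k$ with the largest marginal gains. The guarantee of \cite{bfns} assumes that the objective is non-negative on all sets. However, the proof of \cite[Lemma 2]{zhang} shows $\tilde d(S)\geq0$ only for $|S|\leq k$, and $\tilde d$ can be negative on larger sets.

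\head{Theorem 1.} \textit{Fix either spreading model, either similarity, any of the three utilities, an even $k\geq2$ and $\delta>0$. There is an instance with $D=2$ and $\beta=|V|$ on which every run of {\sc Random-Greedy} obtains at most $\delta$ times the optimum. If $D$ is unrestricted, all vector entries can be taken in $[0,1]$.}

\subsection{All Algorithms in Dimension Four}
Let $\kappa=1$ for $g_{PS}$ and $g_{PC}$, and $\kappa=b$ for $g_{CD}$.

\head{Theorem 2.} \textit{Assume Hypothesis 1. Fix $D\geq4$, $0<\epsilon<1/5$, either spreading model, either similarity and any of the three utilities. No randomized polynomial-time algorithm for SDIM has ratio
\[
(\log|V|)^{-\kappa(1/5-\epsilon)},
\]
even when $\beta=|V|$ and $k\leq\sqrt{|V|}$. For $\simm_L$ and $D\geq9$, this holds even for integer entries of absolute value $|V|^{O(1)}$.}

\vspace{1mm}
The reduction has three steps. It starts from Dinur's PCP theorem \cite{dinur}, in the form of \cite[Theorem 6]{man}. For some constants $\eta,\Delta>0$, a 3SAT instance with $m$ clauses can be converted in polynomial time into a 3CNF formula $\phi$ with $n\leq m\,\mathrm{polylog}\,m$ variables, each occurring in at most $\Delta$ clauses. If the instance is satisfiable, so is $\phi$. Otherwise every assignment violates at least an $\eta$ fraction of the clauses of $\phi$.

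Fix $0<\gamma<1/5$. We may assume that $n$ is large, and we set
\begin{gather*}
s=\lceil n^{4/5}\rceil,\qquad N=4^s,\qquad \ell=\lfloor n^{1/5-\gamma}\rfloor,\\
T=n^2,\qquad K=\ell T,\qquad k=2K^\ell .
\end{gather*}

\head{Step 1: Cliques versus Local Sparsity.} Call a graph \textit{$(M,T)$-sparse} if each of its nonempty subgraphs with at most $M$ vertices has a vertex of degree less than $T$. We need sparsity at a scale far above the clique size $K$.

\head{Lemma 1.} \textit{In randomized time $2^{O(s\log n)}$ one can construct from $\phi$ a graph $H$ on $N$ vertices that has the following property with probability $1-o(1)$. If $\phi$ is satisfiable, $H$ has a $K$-clique. Otherwise $H$ is $(\ell k,T)$-sparse.}

\head{Step 2: Points and Lines.} Identify the vertices of $H$ with $\Sigma=\{0,\dots,N-1\}$. A \textit{point} is a tuple in $\Sigma^\ell$ in which any two entries are equal or adjacent. A \textit{line} is a tuple of length $\ell$ with one wildcard and $\ell-1$ entries from $\Sigma$. A point and a line are \textit{incident} if they agree outside the wildcard position.

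Let $V$ consist of all points and $T$ copies of every line. Since $N\geq K^3$, for large $n$ we have
\begin{equation}\label{eq:size}
k^2\leq KN^{\ell-1}\leq|V|\leq2N^\ell .
\end{equation}
Let $I(S)$ be the number of incident pairs in $S\subseteq V$.

\head{Lemma 2.} \textit{If $H$ has a $K$-clique, some $k$-set $S$ has $I(S)=\ell kT/2$. If $H$ is $(\ell k,T)$-sparse, every $k$-set $S$ has $I(S)\leq kT$.}

\vspace{1mm}
A clique gives each chosen point a well-populated line in all $\ell$ directions. Sparsity allows only about one such direction per point.

\head{Step 3: Vectors.} The dimension needed to express incidence does not depend on $\ell$.

\head{Lemma 3.} \textit{In time $|V|^{O(1)}$ one can compute positive vectors $F_u\in\mathbb{Q}^4$ such that, for distinct $u,v\in V$, we have $0\leq F_u^TF_v\leq4$ if $u$ and $v$ are incident and $F_u^TF_v\geq k$ otherwise. The same inequalities can be achieved by vectors in $\mathbb{Z}^9$ with entries of absolute value $|V|^{O(1)}$.}

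\vspace{1mm}
The proof draws the lines as rectangles, which gives a second consequence. Recall that D$k$S asks for $k$ vertices inducing the most edges.

\head{Corollary 1.} \textit{Assume Hypothesis 1 and fix $0<\epsilon<1/5$. No randomized polynomial-time algorithm for D$k$S has ratio $(\log|V|)^{-(1/5-\epsilon)}$ on incidence graphs of points and axis-parallel rectangles in the plane, or on intersection graphs of axis-parallel boxes in $\mathbb{R}^3$. This holds even if the geometric representation is given.}

\section{Algorithms}
For $D\leq3$ we first maximize diversity alone. An \textit{inner product graph} joins distinct nodes $u,v$ exactly when $F_u^TF_v\leq\tau$, for some threshold $\tau$. The next lemma supplies a short list of candidate seed sets.

\head{Lemma 4.} \textit{There is an absolute constant $c_1$ with the following property. Given $k\geq2$ and the vectors and threshold of an inner product graph in dimension at most three, with $n$ nodes and $m$ edges, one can find in polynomial time at most $c_1(1+n/k+m/k^2)$ sets of at most $k$ nodes such that every edge lies inside one of them.}

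\vspace{1mm}
Algorithm \ref{alg} finds a subgraph whose total weight is large compared with this number of sets. One of the sets must then be heavy.

\begin{algorithm}[t]
\small
\caption{\textsc{Peel-and-Cover}$(w,k)$}
\label{alg}
\begin{algorithmic}[1]
\STATE $w_{\max}=\max_{u\neq v}w(u,v)$; if it is $0$, output $\emptyset$ and stop
\FOR{$\Lambda=2^iw_{\max}$ with $0\leq i\leq2\log k$}
\STATE form the graph of all pairs with $w(u,v)>\Lambda/k^2$
\STATE give each edge the reduced weight $w(u,v)-\Lambda/k^2$
\STATE while the edges at some node have total reduced weight below $\Lambda/(4k)$, delete that node
\STATE cover the remaining graph by Lemma 4
\ENDFOR
\STATE output the set with the largest $W$ among all the covers
\end{algorithmic}
\end{algorithm}

\head{Lemma 5.} \textit{Let $D\leq3$, and let $w\geq0$ be given rational weights that are a non-increasing function of the inner product. In polynomial time, {\sc Peel-and-Cover}$(w,k)$ returns a set $S$ with $|S|\leq k$ and $W(S)\geq\frac{1}{24c_1}\max_{|S'|=k}W(S')$.}

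\vspace{1mm}
To account for spread, we give half of the budget to this algorithm and half to the greedy algorithm of \cite{kkt}.

\head{Theorem 3.} \textit{There is an absolute constant $c>0$ such that for $D\leq3$, either spreading model and either similarity, SDIM has a randomized polynomial-time algorithm with ratio $c$ for all three utilities. For $k\geq3$, its output $S$ satisfies with high probability both
\[
\sigma(S)\geq c\max_{|S'|=k}\sigma(S'),\qquad d(S)\geq c\max_{|S'|=k}d(S').
\]}

\head{Time Complexity.} For $k\geq3$ the algorithm uses one run of greedy IM and $O(\log k)$ rounds of peeling. Each round computes $O(\log|V|)$ shallow cuttings and evaluates polynomially many sets. We have not optimized $c$.

\section{Conclusion}
The $(1/e-\epsilon)$ guarantee stated for SDIM fails for both of its intended similarities. For unrestricted input vectors and under Hypothesis 1, a constant ratio is possible exactly when the dimension is at most three. Two questions remain. One is the best constant in dimension three. The other is whether any polylogarithmic ratio is achievable in dimension four, where we have no algorithm matching Theorem 2.

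\appendix

\subsection{Proof of Theorem 1}
\begin{proof}
Take an even $n\geq2k$ and a positive integer $R$. The network consists of $n$ disjoint arcs, each from a \textit{hub} to a \textit{follower}, with probability or weight one. Hubs have vector $(R,R)$. Half of the followers have $(4R,0)$ and half have $(0,4R)$. Let $\beta=|V|=2n$.

Suppose the current set consists of $i<k$ hubs. A new hub increases $\sigma$ by two, and a follower increases it by at most one. A hub has inner product $2R^2$ with other hubs and $4R^2$ with followers. Hence for $i\geq1$ a new hub also leaves $\tilde d$ strictly larger than a follower does, and both values are positive. For $i=0$, both choices give $\beta\tilde d=\beta\geq2$. So for each utility, every unused hub has a strictly larger gain than every follower. More than $k$ hubs are unused, so the algorithm adds a hub.

By (\ref{eq:w}), the output has $\sigma=2k$ and $d\leq\zeta:=e^{-2R^2}$. A set with $k/2$ followers of each type has $\sigma=k$. More than half of its pairs are orthogonal, so it has $d\geq1/4$. The ratios for $g_{PS}$, $g_{PC}$ and $g_{CD}$ are therefore at most
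\[
4k/n+4\zeta,\qquad 2n\zeta/k,\qquad 2^a(4\zeta)^b .
\]
All three are below $\delta$ if we take $n$ large and then $R$ large.

Finally, divide every entry by $4R$ and repeat every coordinate $16R^2$ times. This preserves all inner products and puts the entries in $[0,1]$.
\end{proof}

\subsection{Proof of Lemma 1}
Let $\Phi$ be the graph of \cite{man}. Its vertices are the $2^s\binom ns$ assignments to $s$ of the variables. Two distinct vertices are adjacent if they are consistent and their union satisfies every clause all of whose variables it assigns. Let $\hom(J,\Phi)$ count the maps $V(J)\to V(\Phi)$ that send edges to edges. We use three published results.

\head{Fact 1} \cite[Lemma 9 and Eq.\ (1)]{man}. There is a constant $\lambda=\lambda(\eta,\Delta)\in(0,1]$ such that, if $\phi$ is unsatisfiable as above and $8\lambda^{-2}n^{3/4}\leq s\leq n/2$, then for all $t\geq1$,
\[
\hom(K_{t,t},\Phi)\leq2^{4n}\Big(2^{-\lambda s^2/n}\binom ns\Big)^{2t}.
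\]

\head{Fact 2} \cite{gt}. If $J$ is a $t$-regular bipartite graph on $2j$ vertices, then $\hom(J,\Phi)\leq\hom(K_{t,t},\Phi)^{j/t}$.

\head{Fact 3} \cite{pyber}. Every graph on $M$ vertices with average degree greater than $32t^2\log M$ has a $t$-regular subgraph.

\begin{proof}
Keep each vertex of $\Phi$ independently with probability $\pi=2K/\binom ns$. The expected number kept is $2K2^s=o(N)$, so with probability $1-o(1)$ at most $N$ are kept. In that case let $H$ be the induced subgraph, padded to $N$ vertices with isolated ones. Otherwise let $H$ be edgeless.

\underline{\textit{Satisfiable case.}} The $\binom ns$ restrictions of a satisfying assignment form a clique in $\Phi$. The number kept is binomial with mean $2K$, so it is at least $K$ with probability $1-o(1)$.

\underline{\textit{Unsatisfiable case.}} Put
\[
M=\ell k,\qquad t=\Big\lceil\frac{4n^2}{\lambda s^2}\Big\rceil,\qquad \mu=\frac{\lambda s^2}{2n}.
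\]
Then $\log M=O(n^{1/5-\gamma}\log n)$, $t=O(n^{2/5})$ and $\mu=\Omega(n^{3/5})$. For large $n$, it follows that
\begin{equation}\label{eq:par}
32t^2\log M<T/2,\qquad t\log M=o(\mu).
\end{equation}

Suppose $H$ is not $(M,T)$-sparse. Some subgraph on at most $M$ vertices has minimum degree at least $T$. A maximum cut of it has average degree at least $T/2$. By Fact 3 and (\ref{eq:par}), $H$ contains a $t$-regular bipartite graph with $j\leq M$ vertices on each side.

We bound the probability of this event. There are at most $j^{tj}\leq M^{tj}$ such graphs $J$ on two labelled sides of size $j$. The choice of $t$ gives $4n\leq2t\mu$, so Facts 1 and 2 give
\[
\hom(J,\Phi)\leq\Big(2^{-\mu}\binom ns\Big)^{2j}.
\]
An injective homomorphism survives the sampling with probability $\pi^{2j}$. The probability of the event is thus at most
\[
\sum_{j\geq1}\big(4K^2M^t2^{-2\mu}\big)^j .
\]
This is $o(1)$ by (\ref{eq:par}) and $K\leq n^3$.
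\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Given a $K$-clique, choose all points and all copies of lines whose entries lie in it. There are $K^\ell$ such points and $T\ell K^{\ell-1}=K^\ell$ such copies, so we have chosen $k$ nodes. Each chosen point is incident to $\ell T$ chosen copies. Hence $I(S)=\ell kT/2$.

Now let $H$ be $(\ell k,T)$-sparse and $|S|=k$. At most $\ell k$ vertices of $H$ occur as entries in $S$. By repeatedly removing a vertex of minimum degree, we can order these vertices so that each has at most $T-1$ later neighbors.

Consider an incident pair in $S$, consisting of a point $x$ and a line copy $L$ with its wildcard at position $i$. Let $y$ be the entry of $L$ that is earliest in the order.

\underline{\textit{Case 1.}} If $x_i$ strictly precedes $y$, charge the pair to $x$. Here $x_i$ strictly precedes all other entries of $x$, so $x$ determines $i$ and hence the line. That line has $T$ copies, so $x$ is charged at most $T$ times.

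\underline{\textit{Case 2.}} Otherwise, charge the pair to $L$. Since $x$ is a point, $x_i$ is either $y$ or a later neighbor of $y$. This leaves at most $T$ values for $x_i$, and $L$ and $x_i$ determine $x$. So $L$ is charged at most $T$ times.

Summing over the nodes of $S$ gives $I(S)\leq kT$.
\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
\textbf{Dimension Four.} Read $x\in\Sigma^\ell$ in base $N$ in both directions:
\[
p(x)=1+\sum_{j=1}^\ell x_jN^{\ell-j},\qquad q(x)=\sum_{j=1}^\ell x_jN^{j-1}.
\]
Let $L$ have its wildcard at position $i$. Agreeing with $L$ before position $i$ fixes the leading digits of $p(x)-1$. It is therefore equivalent to $p(x)\in[p^-,p^+]$, for integers $1\leq p^-\leq p^+\leq N^\ell$ determined by $L$. Likewise, agreeing with $L$ after position $i$ is equivalent to $q(x)\in[q^-,q^+]$, for integers $0\leq q^-\leq q^+<N^\ell$. So a point $x$ is incident to $L$ exactly when
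\begin{equation}\label{eq:rect}
(p(x),q(x))\in[p^-,p^+]\times[q^-,q^+].
\end{equation}
Writing $p=p(x)$ and $q=q(x)$, define
\begin{align*}
F_x&=(k^{p},\,k^{-p},\,k^{q},\,k^{-q}),\\
F_L&=(k^{-p^+},\,k^{p^-},\,k^{-q^+},\,k^{q^-}).
\end{align*}
Then
\[
F_x^TF_L=k^{p-p^+}+k^{p^--p}+k^{q-q^+}+k^{q^--q}.
\]
If (\ref{eq:rect}) holds, each term is at most one. Otherwise some exponent is a positive integer, and the sum is at least $k$. For two points, the first coordinates alone contribute at least $k$. For two line copies, the second coordinates do. Each entry has $O(N^\ell\log k)$ bits, which is polynomial in $|V|$ by (\ref{eq:size}).

\textbf{Dimension Nine.} Let $R=2\ell N$ and
\[
X(x)=R^{\ell+1}+\sum_{j=1}^\ell x_jR^j,\qquad Y(x)=\sum_{j=1}^\ell jx_jR^j .
\]
Note that $0\leq Y(x)\leq R^{\ell+1}\leq X(x)$. For a line $L$ with its wildcard at position $i$, let $y$ be the tuple obtained by replacing the wildcard with $0$, and put $h=iX(y)-Y(y)\geq0$. Define
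\[
z_x=(X(x),Y(x),1),\qquad z_L=(i,-1,-h).
\]
Two points, or two line copies, have positive inner product. Moreover,
\[
z_x^Tz_L=\sum_{j=1}^\ell(i-j)(x_j-y_j)R^j .
\]
The coefficients are integers of absolute value less than $R/2$, so the sum vanishes exactly when all of them do. That happens exactly when $x$ is incident to $L$.

Let $F_u=k\,z_u\otimes z_u\in\mathbb{Z}^9$. Then $F_u^TF_v=k^2(z_u^Tz_v)^2$, which is zero for incident pairs and at least $k$ for all others. The entries have absolute value $N^{O(\ell)}=|V|^{O(1)}$.
\end{proof}

\subsection{Proof of Theorem 2 and Corollary 1}
\begin{proof}
Carry out the three steps with $\gamma=\epsilon/2$, and pad the vectors with zeros to dimension $D$. By (\ref{eq:w}), Lemma 3 and $2e^4<110$, every $k$-set satisfies
\[
\frac{I(S)}{110}\leq W(S)\leq I(S)+\binom k2e^{-k}\leq I(S)+1 .
\]
Set $\beta=|V|$ and $A=|V|/\binom k2$. By (\ref{eq:size}), $k\leq\sqrt{|V|}$ and $A\geq2$.

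For Perfect Substitutes, use the network with no arcs, so that $g_{PS}=k+AW$. For the other utilities, use a directed cycle through $V$ with probabilities or weights one. Then $\sigma=|V|$, so $g_{PC}=AW$ and $g_{CD}=|V|^a(AW)^b$. In each case $g(S)$ is a fixed positive multiple of $(W(S)+\xi)^\kappa$, for a fixed $\xi\in[0,k/2]$.

Call a $k$-set $S$ a \textit{witness} if $I(S)>kT$. By Lemma 2, no witness exists if $H$ is $(\ell k,T)$-sparse. If $H$ has a $K$-clique, some $k$-set has $W\geq\ell kT/220$. Every non-witness has
\[
W+\xi\leq kT+1+k/2\leq2kT,
\]
so in that case it attains at most $(440/\ell)^\kappa$ times the optimum.

Suppose an algorithm with the stated ratio exists. For large $n$ we have $\log|V|\leq1+2s\ell\leq n$, so its ratio on our instance is at least
\[
\alpha:=n^{-\kappa(1/5-\epsilon)}\geq2(440/\ell)^\kappa .
\]
If $H$ has a $K$-clique, the algorithm must therefore output a witness with probability at least $\alpha/2\geq n^{-1/5}/2$. Run it $n$ times independently, and accept if some output is a witness. By Lemma 1, this decides the 3SAT instance with error $o(1)$.

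The total time is $2^{O(s\log n)}+N^{O(\ell)}=2^{O(n^{1-\gamma})}$, plus a polynomial in $m$. Since $n\leq m\,\mathrm{polylog}\,m$, this is $O(2^{m^{1-\gamma/2}})$, which contradicts Hypothesis 1.

For Corollary 1, (\ref{eq:rect}) shows that $I(S)$ counts the edges induced by $S$ in a point--rectangle incidence graph. Copies of a rectangle can be made distinct by enlarging them slightly. To obtain the same graph from boxes, place the rectangles at distinct heights, extend the points to vertical segments spanning all these heights, and thicken everything slightly. The argument above applies with $I$ in place of $g$ and $\kappa=1$.
\end{proof}

\subsection{Proof of Lemma 4}
We use the shallow cutting lemma.

\head{Fact 4} \cite{mat,ct}. Given $\nu$ planes in general position in $\mathbb{R}^3$ and $1\leq r\leq\nu$, one can compute in polynomial time $O(\nu/r)$ convex cells, each meeting $O(r)$ of the planes, that cover every location with at most $r$ planes below it.

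\vspace{1mm}
We need its standard dual form. Given $\nu$ points and a list of halfspaces, each containing at most $r$ of them, one can find $O(\nu/r)$ \textit{containers} of $O(r)$ points each, such that the points of every listed halfspace lie in one container.

To obtain this form, move each boundary slightly outward and then perturb everything into general position, preserving all memberships. This also separates repeated points. Treat lower and upper halfspaces separately. Under duality, the points in a halfspace become the planes below one location. For each cell containing such a location, the $O(r)$ planes that meet the cell or pass below it form a container.

\begin{proof}
If $n\leq k$, one set suffices. Otherwise sort the nodes by non-increasing degree, and let $U_j$ consist of the first $\min\{n,2^jk\}$ nodes. The set $U_0$ covers its own edges. Every other edge has, for some $j\geq0$ with $2^jk<n$, one endpoint in $U_{j+1}\setminus U_j$ and the other in $U_{j+1}$.

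Fix such a $j$. Let $\delta_j$ be the degree of the last node of $U_j$, and put
\[
r=\min\{|U_{j+1}|,\,k+\delta_j\}\geq k .
\]
For $v\in U_{j+1}\setminus U_j$, the halfspace $\{z:z^TF_v\leq\tau\}$ contains the vectors of the neighbors of $v$, possibly that of $v$, and those of no other nodes. So it contains at most $r$ nodes of $U_{j+1}$. (If $F_v=0$, use a halfspace containing all nodes or none, as appropriate.)

Compute $O(2^jk/r)$ containers for $U_{j+1}$, and assign each $v$ to the container of its halfspace. Split the nodes assigned to each container into as few groups of size at most $r$ as possible. There are $O(2^jk/r)$ groups in all.

A group together with its container has $O(r)$ nodes. Partition these nodes into $O(r/k)$ blocks of size at most $\lfloor k/2\rfloor$, and list all unions of one or two blocks. These sets cover all the edges associated with $j$. Their total number is
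\[
O\Big(\frac{2^jk}{r}\cdot\frac{r^2}{k^2}\Big)=O\Big(2^j+\frac{2^j\delta_j}{k}\Big).
\]

It remains to sum over $j$. We have $\sum_j2^j\leq2n/k$. With $U_{-1}=\emptyset$, the set $U_j\setminus U_{j-1}$ has at least $2^{j-1}k$ nodes, each of degree at least $\delta_j$. Hence $\sum_j2^{j-1}k\delta_j\leq2m$, that is, $\sum_j2^j\delta_j/k\leq4m/k^2$.
\end{proof}

\subsection{Proof of Lemma 5}
\begin{proof}
Assume $w_{\max}>0$. Let $S^*$ be a $k$-set of maximum weight $W^*$. Since $w_{\max}\leq W^*\leq k^2w_{\max}$, some round has $W^*/2<\Lambda\leq W^*$. Consider that round.

Initially, the reduced weight inside $S^*$ is at least $W^*-\binom k2\Lambda/k^2\geq\Lambda/2$. Deleting a node of $S^*$ removes less than $\Lambda/(4k)$ of it, and other deletions remove none. So the final graph has reduced weight $W'\geq\Lambda/4$.

Let the final graph have $n$ nodes and $m$ edges. The stopping rule gives $W'\geq n\Lambda/(8k)$. Averaging the two bounds with weights $1/3$ and $2/3$ gives $W'\geq\frac{\Lambda}{12}(1+n/k)$. The original weights of these edges therefore sum to
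\[
W'+\frac{m\Lambda}{k^2}\geq\frac{\Lambda}{12}\Big(1+\frac nk+\frac m{k^2}\Big).
\]

Since $w$ is a non-increasing function of the inner product, the graph formed in each round is an inner product graph, and so are its induced subgraphs. Lemma 4 thus applies. Some set in the cover has weight at least $\Lambda/(12c_1)\geq W^*/(24c_1)$.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
\textbf{Rational Weights.} We first extend Lemma 5 to $\simm_L$ and $\simm_C$, whose values may be irrational or extremely close to one. For each pair let $j=\lfloor\max\{F_u^TF_v,0\}\rfloor$, and let $j_0$ be the smallest such value. Choose a rational $\hat e\in[e,(1+1/k)e]$ with $O(\log k)$ bits. Put $\hat w=\hat e^{\,j_0-j}$ if $j-j_0\leq k$, and $\hat w=0$ otherwise.

These weights are computable in polynomial time, are non-increasing in the inner product, and have maximum one. By (\ref{eq:w}),
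\[
\hat w/(2e)\leq e^{j_0}w\leq e\hat w+e^{-k}.
\]
The optima for the two weights thus satisfy $e^{j_0}W^*\leq e\hat W^*+1\leq(e+1)\hat W^*$. So \textsc{Peel-and-Cover} on $\hat w$ has ratio $c_2=1/(48e(e+1)c_1)$ for $W$, for every budget of at least two.

\textbf{Combining Spread and Diversity.} Let $k\geq3$, and let $\sigma^*$ and $W^*$ be the separate optima over $k$-sets.

A random $\lceil k/2\rceil$-subset of a $k$-set contains each pair with probability at least $1/6$. Running the algorithm above with budget $\lceil k/2\rceil$ therefore gives a set $S_1$ with $W(S_1)\geq c_2W^*/6$.

By submodularity and $\lfloor k/2\rfloor\geq k/3$, some set of $\lfloor k/2\rfloor$ nodes has spread at least $\sigma^*/3$. With high probability, the greedy algorithm of \cite{kkt} gets at least half of this, so it finds a set $S_2$ of that size with $\sigma(S_2)\geq\sigma^*/6$.

Pad $S_1\cup S_2$ to a $k$-set $S$. Both $W$ and $\sigma$ are monotone, so $S$ inherits both bounds. Each utility is non-decreasing and homogeneous of degree one in $(\sigma,d)$. Hence, with high probability, $g(S)$ is at least $\min\{c_2,1\}/6$ times the optimum. Taking $c=\min\{c_2,1\}/12$ also covers the expectation.

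For $k=2$, estimate the spread of every pair by simulation and return the pair with the best estimated utility. Tiny values of $w$ are compared through their logarithms.
\end{proof}

\end{document}
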